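# Low-degree thresholds and matching algorithms for hierarchical Gaussian clustering with prior pairwise relationships

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background:** In hierarchical heterogeneous data, one type of features defines rough clusters, a second type defines refined clusters inside them, and some pairs of subjects are known to share a cluster. The existing theory for this setting needs far more subjects than features. It does not quantify what the hierarchy or the prior pairs contribute.

**Objectives:** We determine how much these two aids lower the signal needed for efficient clustering. We treat $n$ subjects, $K\le n^{1/4}$ equally likely refined clusters, polynomially many rough clusters, and small, correct prior groups. The second type consists of $p\ge n^{3/2}$ Gaussian features with random isotropic centers. Our lower bounds concern polynomials of degree at most $n^{1/5}$ in these features.

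**Results:** For first-type features of any known distribution that is equally informative about all rough clusters, one $\chi^2$ quantity gives the threshold up to logarithmic factors. We then take Gaussian first-type features with orthogonal centers of squared norm $a$, and prior groups sized like the components of a random graph of mean degree $c<1$. On the scale where the spectral barrier is 1, the threshold is exactly $x_a-c$ when $c<x_a$, where $x_a\in(0,1)$ solves $x_a-1-\log x_a=a$. When $c>x_a$, it falls by an explicit power of the number of rough clusters. Above the threshold, a polynomial-time algorithm recovers both partitions exactly. Below it, low-degree polynomials are asymptotically no better than a constant guess.

**Conclusions:** In this model, each aid alone is worth at most a constant factor, while the two together can be worth a polynomial factor.

**Keywords:** Hierarchy, Prior pairwise relationships, Gaussian mixture, Low-degree polynomials, Phase transition

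## Introduction

Cancer studies often record two kinds of features on each patient. Imaging features describe broad types, and omics features resolve subtypes within them. Building on [2], Han et al. [1] proposed to estimate the two nested partitions jointly while enforcing a small set of known same-cluster pairs. In their simulations, joint analysis beats two-step clustering, and prior pairs improve it further. Their theorem gives a consistent local minimizer when the sample size far exceeds the dimension. The prior plays no part in its conditions or rate, and the ultra high-dimensional case is left open.

In high dimension, the main obstacle is computational. Take $K$ Gaussian clusters in $\mathbb R^p$ with nearly orthogonal centers of norm $\Delta$, and put

$$\rho=\frac{n\Delta^4}{pK^2}.$$

When $p\ge n$, exact $K$-means recovers the clusters once $\rho\gtrsim(\log n)/K$ [3]. Spectral and message-passing methods need $\rho>1$ [4], and low-degree polynomials meet the same barrier [3, 5]. We ask how much of this gap the two aids of [1] remove.

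Several earlier results bear on this question. For a single hidden community, message passing follows an exponential recursion with threshold $1/e$ [6, 7]. Saad and Nosratinia [8] showed that side information divides the belief-propagation threshold by a $\chi^2$ factor. For two communities, graph and feature signals add [9]. Pooling linked subjects is classical [10], and the role of percolation of pairwise constraints was studied in [11].

Low-degree lower bounds for estimation were introduced in [12] and made sharp in [13]. Their agreement with message passing in rank-one models was proved for constant degree in [14], and for growing degree by Li [15] and by Fu, Jones, Sohn and Wein [16]. The latter results do not cover a growing number of clusters with side information.

This study makes three contributions, under the conditions stated below. First, we bound the value of arbitrary first-type features and prior groups from both sides by a $\chi^2$ gain. Second, for Gaussian first-type features, we find the exact threshold below a critical density of prior pairs. Third, we show that above this density the two aids compound into a polynomial gain, and we find its exponent. To our knowledge, this transition has not been described before.

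## Methodology

### Prior information and hierarchical data

As in [1], the prior pairs are correct and transitively closed. They divide the $n$ subjects into known blocks $\mathcal F_1,\mathcal F_2,\ldots$ of sizes $m_1,m_2,\ldots$. A subject without prior information is a singleton block.

There are $K_1$ rough clusters. Each contains $b\ge2$ refined clusters, so $K=K_1b$. The blocks receive independent uniform refined labels $t_i\in\{1,\ldots,K\}$, and $g_i$ is the rough cluster containing $t_i$.

Let $X_i$ collect the first-type features of block $i$. Given the labels, the $X_i$ are independent, and the law of $X_i$ depends only on $i$ and $g_i$. Write $\pi_i(g)=\Pr(g_i=g\mid X_i)$.

A subject in block $i$ has second-type features $\alpha_{t_i}+N(0,I_p)$. The centers $\alpha_k\sim N(0,\Delta^2I_p/p)$ are unknown. Centers and noise vectors are mutually independent, and independent of the labels and of $X$. Denote the matrix of second-type features by $Z$. We regard $\Delta$ as known.

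### Measures of success

A partition is *recovered exactly* if a randomized polynomial-time algorithm returns it with probability tending to one.

For lower bounds, fix two distinct blocks $i,j$, and let

$$\varphi_1=\mathbb I\{g_i=g_j\},\qquad\varphi_2=\mathbb I\{t_i=t_j\}.$$

With $D=\lfloor n^{1/5}\rfloor$, define

$$R_D(\varphi)=\inf_f\mathrm E(f-\varphi)^2.$$

Here $f$ ranges over polynomials of degree at most $D$ in $Z$, whose coefficients may be arbitrary functions of $X$ and of the prior. Failure of such polynomials is standard evidence of computational hardness [12, 13]. It is not a proof against all polynomial-time algorithms.

## Statistical properties

**Condition 1** For fixed $\delta,C_1>0$, we have $K_1\ge n^\delta$, $K\le n^{1/4}$, $n^{3/2}\le p\le n^{C_1}$ and $\max_im_i\le\log^2n$.

Define the gain of rough cluster $g$ by

$$G_g=\frac{K_1^2}{n}\sum_im_i\,\mathrm E\,\pi_i(g)^2=\sum_i\frac{m_i}{n}\left\{1+\chi^2\big(P_{X_i\mid g_i=g}\,\|\,P_{X_i}\big)\right\}.$$

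It lies between $1$ and $K_1$.

**Theorem 1** *Suppose that Condition 1 holds.*

(1) (*Recovery*) *If $\rho\min_gG_g\ge\log^3n$, the refined partition is recovered exactly from $Z$, the blocks and the values $\pi_i(g)$.*

(2) (*Low-degree barrier*) *If $\rho\max_gG_g\le\log^{-5}n$, then $R_D(\varphi_2)\ge(1-o(1))\,\mathrm E\operatorname{Var}(\varphi_2\mid X)$ for every pair of blocks.*

When all gains equal $G$, the threshold is $\rho=1/G$ up to logarithmic factors. In particular, knowing the rough partition is worth a factor $K_1$. We next consider first-type features that are far too weak to reveal it.

**Condition 2** Fix $a>0$ and $0\le c<1$. Each subject in rough cluster $g$ has first-type features $\sqrt a\,o_g+N(0,I_q)$ with independent noise, where $o_1,\ldots,o_{K_1}$ are orthonormal. For $m\ge2$, there are $\lfloor nw_m/m\rfloor$ blocks of size $m$, where

$$w_m=e^{-cm}(cm)^{m-1}/m!\qquad(m\ge1).$$

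The remaining subjects are singletons.

The Borel distribution $(w_m)$ is the limiting block-size profile when each true pair is revealed with probability $cK/n$. Prior pairs are sampled at random in the simulations of [1].

Put $I(x)=x-1-\log x$, and let $x_a\in(0,1)$ solve $I(x_a)=a$. We say that *low degree fails* if $R_D(\varphi)\ge(1-o(1))\operatorname{Var}\varphi$ for both $\varphi_1$ and $\varphi_2$, whenever the two blocks have bounded sizes.

**Theorem 2** *Suppose that Conditions 1–2 hold.*

(1) (*Sharp threshold*) *Let $c<x_a$, and fix $\eta>0$. If $\rho\ge x_a-c+\eta$, both partitions are recovered exactly. If $\rho\le x_a-c-\eta$, low degree fails.*

(2) (*Polynomial gain*) *Let $c\ge x_a$, and put*

$$\theta=\frac{3-\sqrt{1+8I(c)/a}}{2}.$$

*If $\rho\ge K_1^{-\theta}\log^4n$, both partitions are recovered exactly. If $\rho\le K_1^{-\theta}\log^{-6}n$, low degree fails.*

*The algorithms use $a$, $c$ and the directions $o_g$. There is an absolute constant $c_0>0$ such that the directions need not be known when $q\le n^{c_0}$.*

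Without prior pairs, the threshold is the constant $x_a$. Without first-type features, low degree fails for every fixed $\rho<1-c$, as one sees by letting $a$ decrease to zero. Yet $\theta>0$ as soon as $c>x_a$.

The reason is that blocks of size $m$ have frequency about $e^{-mI(c)}$, while their $\chi^2$ gain is about $e^{ma}$ until it saturates. When $a>I(c)$, a vanishing fraction of subjects, in blocks of logarithmic size, dominates the gain.

Joint analysis is essential here. From $X$ and the prior alone, any classifier assigns only a vanishing fraction of subjects to the correct rough cluster, by (6) below. A two-step method that fixes the rough labels first therefore fails for every $\rho$.

Table 1 evaluates the formulas of Theorem 2.

**Table 1** Thresholds for $\rho$. Powers of $K_1$ hold up to logarithmic factors.

| | $c=0$ | $c=0.25$ | $c=0.5$ | $c=0.75$ |
|---|---|---|---|---|
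| $a=0.1$ | 0.617 | 0.367 | 0.117 | $K_1^{-0.50}$ |
| $a=0.5$ | 0.302 | 0.052 | $K_1^{-0.49}$ | $K_1^{-0.87}$ |
| $a=1$ | 0.159 | $K_1^{-0.27}$ | $K_1^{-0.70}$ | $K_1^{-0.93}$ |

## Computational algorithm

Sum the rows of $Z$ within block $i$ and divide by $\sqrt{m_i}$. This gives

$$Y=H\alpha+W,$$

where $H$ has rows $x_i=\sqrt{m_i}\,e_{t_i}$, $\alpha$ has rows $\alpha_k$, and $W$ is standard Gaussian. For any positive weights $\delta_j$ summing to one, mixing $Y$ orthogonally with fresh Gaussian matrices gives copies $\sqrt{\delta_j}H\alpha+W^{(j)}$ with independent noise.

**Screening.** For each $g$, we choose a set $S_g$ of blocks enriched in rough cluster $g$. We also choose a lower bound $n_g$ for the number of subjects that each of its refined clusters has in $S_g$. For Theorems 1 and 2(2), the sets come from thresholding first-type features.

For Theorem 2(1), we start from

$$r_{0,i}=m_i^{-1/2}\big\langle o_g,\ \text{sum of the first-type features in }\mathcal F_i\big\rangle$$

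and perform a fixed number of steps

$$
\begin{aligned}
v_\ell&\propto P_{V_{\ell-1}}^\perp\big(f_\ell(m_i,r_{0,i},\ldots,r_{\ell-1,i})\big)_i,\\
u_\ell&\propto P_{U_{\ell-1}}^\perp Y^{\mathrm T}v_\ell,\\
r_\ell&=P_{V_\ell}^\perp Yu_\ell+P_{V_\ell}\zeta_\ell.
\end{aligned}\tag{1}
$$

Here $v_\ell,u_\ell$ are unit vectors, $V_\ell,U_\ell$ are the spans of the first $\ell$ of them, and $\zeta_\ell$ is fresh standard Gaussian noise. The functions $f_\ell$ are specified in the proof. We then threshold a linear combination of the $r_\ell$. This is the recursion of [6, 7] in orthogonalized form [17, 18].

**Projection.** Take three further copies $Y^{(1)},Y^{(2)},Y^{(3)}$ of equal strength, and let $\Delta$ now denote their center scale. Let $P_g$ project onto the eigenvectors of

$$\Delta^{-2}\big\{Y^{(1)}_{S_g}Y^{(1)\mathrm T}_{S_g}-(p-K)I\big\}$$

with eigenvalues above $n_g/1000$. For every block $i$, compute

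$$z_i^g=\frac{P_gY^{(2)}_{S_g}Y_i^{(3)}}{\Delta^2\sqrt{m_i}}.$$

Put blocks $i,j$ in the same refined cluster exactly when $\|z_i^g-z_j^g\|\le\sqrt{n_g}/2$ for all $g$. Projecting fresh data on an estimated eigenspace is an idea of McSherry [19].

## Discussion

In this model, hierarchy and prior pairs are computational resources. Exhaustive search already succeeds without them at $\rho\asymp(\log n)/K$ [3]. Together they move the efficient threshold from 1 to about $K_1^{-\theta}$. Since $\theta\to1$ as $c\to1$ or $a\to\infty$, they can remove almost the whole exponent of the gap when $b$ is bounded.

The results have limits. The lower bounds cover low-degree polynomials only, and Theorems 1 and 2(2) leave logarithmic gaps. Condition 2 fixes the blocks and labels them independently, so it reproduces the size profile of random pair sampling but not its exact joint law. A fixed number of rough clusters, incorrect prior pairs and sparse centers are not treated.

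## Supporting Information: proofs

Put $\lambda=\Delta^4/p=\rho K^2/n$ and $\varepsilon=\log^{-4}n$. A quantity is *negligible* if it is $O(n^{-C})$ for every $C$.

We use the following standard bound [20]. For $r\le s$, the singular values of an $r\times s$ standard Gaussian matrix lie in $\sqrt s\pm(\sqrt r+u)$ with probability at least $1-2e^{-u^2/2}$. In particular, outside a negligible event,

$$\Sigma=\alpha\alpha^{\mathrm T}/\Delta^2\quad\text{satisfies}\quad\|\Sigma-I\|\le C\sqrt{K/p}.\tag{2}$$

For $\Gamma\succeq0$, the *channel* $\Gamma$ applied to $x$ outputs $\Gamma^{1/2}x+N(0,I)$. Independent channels combine by adding their matrices. A smaller channel can be simulated from a larger one.

Let $y_i$ be the output of channel $\Gamma$ on $x_i$. Let $\pi_i^\Gamma\in\mathbb R^K$ be the posterior of $t_i$ given $(X_i,y_i)$, and set

$$M(\Gamma)=\sum_im_i\,\mathrm E\big[\pi_i^\Gamma\pi_i^{\Gamma\mathrm T}\big].$$

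Before normalization, the channel multiplies the posterior weight of label $k$ by $e^{h_k}$, where

$$h_k=m_i\Gamma_{kt_i}-\tfrac12m_i\Gamma_{kk}+\sqrt{m_i}\,(\Gamma^{1/2}\zeta)_k,\qquad\zeta\sim N(0,I).\tag{3}$$

If every diagonal entry of $\Gamma$ is at most $\varepsilon$, then $\max_k|h_k|\le\log^{-1/4}n$ outside a negligible event. Such a *weak* channel then changes all posterior probabilities by a factor $1+o(1)$.

### A comparison lemma

The next lemma is the analogue for our model of the rank-one results in [14–16]. We prove it by induction on the degree.

**Lemma 1** *Assume Condition 1 and $\rho\le1$. Suppose that $\Gamma\succeq\varepsilon I/2$ and $\lambda M(\Gamma)\preceq(1-\eta)\Gamma$ for a fixed $\eta\in(0,1)$. Then, for any function $\varphi$ of $(t_i,t_j)$,*

$$R_D(\varphi)\ge(1-o(1))\,\mathrm E\operatorname{Var}(\varphi\mid X_i,y_i,X_j,y_j).$$

*Proof.* The within-block deviations of $Z$ are independent of everything else. Averaging over them raises neither the degree nor the risk, so we may take $f$ to be a polynomial in $Y$. By truncation, we may take its coefficients to be bounded.

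Let $\omega_j\in\mathbb R^K$ be the columns of $\alpha$, and put $\nu=\Delta^2/p\le1/n$. Condition on $\|\omega_j\|^2\le2\nu K$ for all $j$. This event has probability $1-o(1)$, so it suffices to bound the conditional risk. The *latent vectors* $x_i$ of the rows and $\omega_j$ of the columns remain independent, and $Y_{ij}=\langle x_i,\omega_j\rangle+W_{ij}$.

*Step 1: reference data.* Put

$$z=(1-\eta)^{1/6},\qquad\Gamma_{\rm row}=\Gamma,\qquad\Gamma_{\rm col}=z^3\Gamma/\lambda.$$

The *reference data* of row $i$ are $(X_i,y_i)$. Those of column $j$ are the output of channel $\Gamma_{\rm col}$ on $\omega_j$. Define rescaled vectors

$$\tilde x_i=(z\Gamma_{\rm col})^{-1/2}x_i,\qquad\tilde\omega_j=(z\Gamma_{\rm row})^{-1/2}\omega_j.$$

For an index $j$ on either side, with rescaled vector $\tilde v_j$, let $S_{j,r}$ be the second-moment matrix of $\mathrm E[\tilde v_j^{\otimes r}\mid\text{reference data}]$. Let $\kappa_r$ be the larger, over the two sides, of $\|\sum_jS_{j,r}\|$.

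For rows, the hypothesis gives $\|\sum_iS_{i,1}\|\le z^2$. For an untruncated Gaussian column, the posterior mean has second moment

$$\nu^2\Gamma_{\rm col}(I+\nu\Gamma_{\rm col})^{-1}\preceq\nu^2\Gamma_{\rm col}.$$

Truncation adds a negligible error. To see this, let $\psi$ be the posterior mean of $\langle v,\omega_j\rangle$ under the truncated law, for a unit vector $v$. It is bounded by $\sqrt{2\nu K}$, and $\mathrm E\psi^2=\mathrm E[2\psi\langle v,\omega_j\rangle-\psi^2]$. The right side changes negligibly under the Gaussian law, where it is maximized by the Gaussian posterior mean. Since $p\nu^2=\lambda$, we obtain $\kappa_1\le z^2+o(1)$.

For $r\ge2$, Jensen's inequality and Cauchy–Schwarz give

$$\Big\|\sum_jS_{j,r}\Big\|\le\big(\sup_j\|\tilde v_j\|^2\big)^{r-1}\Big\|\sum_j\mathrm E\,\tilde v_j\tilde v_j^{\mathrm T}\Big\|.$$

For columns, the supremum is $O(\nu K/\varepsilon)$ and the last norm is $O(p\nu/\varepsilon)$. For rows, they are $O(\lambda\log^2n/\varepsilon)$ and $O(\lambda n/(K\varepsilon))$. As $\lambda\le K^2/n$, for large $n$ we have

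$$\sum_{r\ge1}D^{r-1}\kappa_rz^{-r}\le z+o(1)+O\Big(\frac{DK^3\log^2n}{n\varepsilon^2}\Big)\le1.\tag{4}$$

*Step 2: a tensor bound.* Let $d\le D$, and let $V\in(\mathbb R^K)^{\otimes d}$ have unit norm. For a tuple $J=(j_1,\ldots,j_d)$ of indices on one side, put $\varphi_J=\langle V,\tilde v_{j_1}\otimes\cdots\otimes\tilde v_{j_d}\rangle$. We claim that

$$\sum_J\big\|\mathrm E[\varphi_J\mid\text{reference data}]\big\|_2^2\le z^d.\tag{5}$$

Group the tuples by the partition of $\{1,\ldots,d\}$ into parts $B$ carrying equal indices $j_B$. By independence, each summand equals $\langle V,(\bigotimes_BS_{j_B,|B|})V\rangle$. These matrices are positive semidefinite, so we may drop the requirement that the $j_B$ be distinct. The sum is therefore at most

$$Q_d=\sum_{\text{partitions}}\ \prod_B\kappa_{|B|}.$$

Removing the part that contains 1 gives $Q_d\le\sum_{r\le d}D^{r-1}\kappa_rQ_{d-r}$, with $Q_0=1$. Then (4) yields $Q_d\le z^d$.

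*Step 3: induction on the degree.* An *$h$-model* is obtained by deleting some rows and columns and giving side data to the remaining ones. The side data of an index with latent vector $v$ consist of $X_i$, if it is a row, and at most $h$ extra observations $\langle v,w\rangle+N(0,1-z)$. Each $w$ is a fixed possible value of a latent vector on the opposite side, and all noises are independent.

For $h\le D+2$, the extra observations form a channel of norm $O(D\nu K)=o(\varepsilon)$ for a row, and $O(D\log^2n)=o(\varepsilon/\lambda)$ for a column. These channels are dominated by $(1-z)\Gamma_{\rm row}$ and $(1-z)\Gamma_{\rm col}$, respectively.

Consider an $h$-model, a set $A$ of indices on one side, and a bounded function $\varphi$ of their latent vectors. Let $f$ have degree at most $e\le D$ in the remaining entries of $Y$. Its coefficients may be polynomials in the extra observations, with coefficients that are bounded functions of $X$. We show by induction on $e$ that, if $h+|A|+e\le D+2$, then

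$$|\mathrm E\,\varphi f|\le\|f\|_2\,\big\|\mathrm E[\varphi\mid\text{reference data of }A]\big\|_2.\tag{$*$}$$

We treat a set of rows; the argument for columns is identical. Fix the side data of $A$. For arbitrary vectors $x_A\in(\mathbb R^K)^A$, let $\bar f(x_A)$ be the expectation of $f$ when $Y_{ij}=\langle x_i,\omega_j\rangle+W_{ij}$ for $i\in A$. This is a polynomial in $x_A$.

Gaussian convolution is invertible on polynomials. Hence there is a polynomial $F$ with $\mathrm E[F(y_A')\mid x_A]=\bar f(x_A)$, where $y_i'$ is the output of channel $z\Gamma_{\rm row}$ on $x_i$. It follows that $\mathrm E\varphi f=\mathrm E\varphi F$. The side data of $A$ and $y_A'$ can be simulated jointly from the reference data. So $(*)$ follows once we show $\|F\|_2\le\|f\|_2$.

Write $\mathrm E_A$ for expectation given the latent vectors and side data of $A$. For tuples $\mathbf i\in A^d$ and $J$, let $\partial_{\mathbf iJ}$ differentiate in $Y_{i_1j_1},\ldots,Y_{i_dj_d}$. Parseval's identity for Hermite polynomials and the chain rule give

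$$\mathrm E_AF^2=\sum_{d=0}^e\frac1{d!}\sum_{\mathbf i\in A^d}\Big\|\sum_J\mathrm E_A\big[\partial_{\mathbf iJ}f\cdot\tilde\omega_{j_1}\otimes\cdots\otimes\tilde\omega_{j_d}\big]\Big\|^2.$$

On the rows in $A$, split $W=W'+W''$ into independent parts with variances $z$ and $1-z$. In the last display we may replace $\partial_{\mathbf iJ}f$ by $f_{\mathbf iJ}=\mathrm E_{W'}\partial_{\mathbf iJ}f$.

Under $\mathrm E_A$, the function $f_{\mathbf iJ}$ sees the rows in $A$ only through $\langle x_i,\omega_j\rangle+W''_{ij}$. These are $|A|$ extra observations for each column. Thus $f_{\mathbf iJ}$ has degree at most $e-d$ in an $(h+|A|)$-model with $A$ deleted.

For $d\ge1$, the induction hypothesis applies to $f_{\mathbf iJ}$ and $\varphi_J$, because $J$ contains at most $d$ columns. Pair the tensor inside the norm with a unit tensor $V$, and apply $(*)$, Cauchy–Schwarz and (5). Its squared norm is then at most $z^d\sum_J\mathrm E_Af_{\mathbf iJ}^2$. For $d=0$, the same bound is Jensen's inequality, which also settles the base case. Therefore

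$$\mathrm E_AF^2\le\sum_d\frac{z^d}{d!}\sum_{\mathbf i,J}\mathrm E_Af_{\mathbf iJ}^2=\mathrm E_Af^2,$$

where the equality is Parseval's identity in $W'$. This proves $(*)$.

Finally, take $h=0$ and $A=\{i,j\}$, and let $B_\varphi$ be the last norm in $(*)$. Then

$$\mathrm E(f-\varphi)^2\ge\mathrm E\varphi^2-2B_\varphi\|f\|_2+\|f\|_2^2\ge\mathrm E\varphi^2-B_\varphi^2.\qquad\square$$

### Screening suffices

**Lemma 2** *Assume Condition 1. Condition on the labels and on centers satisfying (2). Let the sets $S_g$ and numbers $n_g\ge1$ be independent of the noise used in the projection step. Suppose that $S_g$ contains $N_g$ subjects, with at least $n_g$ from each refined cluster inside $g$. There is an absolute constant $C_0$ such that the projection step recovers the refined partition exactly if*

$$\lambda n_g^2\ge C_0(N_g+n_g\log n)\quad\text{for all }g.$$

*Proof.* Splitting into three copies changes $\lambda$ by a constant factor, which we absorb in $C_0$. Fix $g$, and let $H_S$ be the rows of $H$ in $S_g$. Each bound below holds with probability $1-O(n^{-3})$, which permits a union bound over $g$ and $i$. The hypothesis and $p\ge n^{3/2}$ give

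$$\Delta^2n_g\ge\sqrt{C_0pN_g}\gg(N_g+K)\log n.$$

Rotate the feature space so that $\alpha=\Delta[\Sigma^{1/2},0]$. The matrix defining $P_g$ becomes $BB^{\mathrm T}+E$. Here $B=H_S\Sigma^{1/2}+W_1/\Delta$, with $W_1$ the first $K$ noise columns, and $E$ is a centered Wishart matrix divided by $\Delta^2$. The singular value bound gives

$$\|W_1\|/\Delta=o(\sqrt{n_g}),\qquad\|E\|\le C\sqrt{(N_g+\log n)/\lambda}\le n_g/2000$$

for large $C_0$. Consequently $\|P_g^\perp H_S\Sigma^{1/2}\|\le0.04\sqrt{n_g}$.

Moreover, every unit vector $v$ in the range of $P_g$ has $\|H_S^{\mathrm T}v\|^2\ge n_g/3000$. Since $\|H_S\|_F^2=N_g$, the rank of $P_g$ is at most $3000N_g/n_g$.

Now decompose

$$z_i^g=P_gH_S\Sigma e_{t_i}+\frac{P_gH_S\alpha W_i^{(3)}}{\Delta^2\sqrt{m_i}}+\frac{P_gW_{S_g}^{(2)}Y_i^{(3)}}{\Delta^2\sqrt{m_i}}.$$

The second term has squared norm $O(N_g\log n/\Delta^2)=o(n_g)$. Given $P_g$ and $Y_i^{(3)}$, the third is an isotropic Gaussian vector in the range of $P_g$. Its squared norm is at most

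$$C(N_g/n_g+\log n)(\lambda^{-1}+\Delta^{-2}).$$

For large $C_0$, the two terms together have norm at most $0.1\sqrt{n_g}$. Blocks with equal labels are therefore never separated.

If $k$ lies in rough cluster $g$ and $l\ne k$, the orthogonality of the columns of $H_S$ gives

$$\|P_gH_S\Sigma(e_k-e_l)\|\ge0.98\sqrt{n_g}-0.06\sqrt{n_g}.$$

So blocks with labels $k$ and $l$ are separated by this $g$. $\square$

### Proof of Theorem 1

(1) Let $N(w)=\sum_im_i\mathbb I\{\pi_i(g)\ge w\}$. Then

$$\int_0^12w\,\mathrm EN(w)\,dw=nG_g/K_1^2,$$

and the range $w<1/(2K_1)$ contributes at most a quarter of this. Hence some $w$ satisfies $w^2\mathrm EN(w)\ge nG_g/(CK_1^2\log n)$.

This lower bound is at least $\sqrt n/(C\log n)$. By Bernstein's inequality, $N(w)\ge\mathrm EN(w)/2$ outside a negligible event.

Now choose $w$ to maximize the observed value $w^2N(w)$, and set

$$S_g=\{i:\pi_i(g)\ge w\},\qquad N_g=N(w),\qquad n_g=wN_g/(2b).$$

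Then

$$N_g\ge n_g\ge\frac{n_g^2}{N_g}\ge\frac{nG_g}{CK^2\log n}.$$

Given $X$, the labels are independent. Each block in $S_g$ has any specified refined label inside $g$ with probability at least $w/b$. Bernstein's inequality therefore gives the required $n_g$ subjects. Finally, $\lambda n_g^2/N_g\ge\log^2n/C$, so Lemma 2 applies.

(2) Consider the compact convex set of matrices $\Gamma\succeq0$ with all diagonal entries at most $\varepsilon$. These channels are weak, so

$$\lambda M(\Gamma)_{kk}\le2\rho\max_gG_g=o(\varepsilon).$$

The continuous map $\Gamma\mapsto2\lambda M(\Gamma)+\varepsilon I/2$ thus preserves the set. By Brouwer's theorem it has a fixed point, and this point satisfies Lemma 1 with $\eta=1/2$.

Since the channel is weak, the conditional expectation of $\varphi_2$ given the reference data is $(1+o(1))\mathrm E[\varphi_2\mid X]$ outside a negligible event. The two mean conditional variances therefore differ by $o(1/K)$. This proves the claim, because $\mathrm E\operatorname{Var}(\varphi_2\mid X)\ge(1-1/b)/K$. $\square$

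### Proof of Theorem 2: lower bounds

Suppose that a uniform rough label $g$ is observed as $\sqrt x\,e_g+N(0,I)$. Let $T(x)$ be $K_1$ times the expected squared norm of its posterior. Then

$$T(x)=K_1\,\mathrm E\frac{L_1}{L_1+\sum_{l\ne1}L_l},$$

with independent $\log L_1\sim N(x/2,x)$ and $\log L_l\sim N(-x/2,x)$ for $l\ne1$. For $0<s\le1$, we have $\mathrm EL_1^s=\mathrm EL_2^{1+s}=e^{xs(1+s)/2}$.

The ratio above is at most $(2L_1/K_1)^s+\mathbb I\{\sum_{l\ne1}L_l<K_1/2\}$. The von Bahr–Esseen inequality [21] states that $\mathrm E|\sum\xi_l|^{1+s}\le2\sum\mathrm E|\xi_l|^{1+s}$ for independent centered variables. Applying it to $L_l-1$ gives

$$T(x)\le CK_1^{1-s}e^{xs(1+s)/2}\qquad(x\ge0,\ 0<s\le1).\tag{6}$$

In particular, $X_i$ identifies $g_i$ with probability at most $\sqrt{T(m_ia)/K_1}$, which tends to zero for bounded $m_i$.

For fixed $x$ and $u>0$, the probability that $\sum_{l\ne1}L_l<(1-u)K_1$ is exponentially small in $K_1$. Hence also

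$$\limsup_{n\to\infty}T(x)\le e^x.\tag{7}$$

*Part (2).* Put $s=1-\theta\in(0,1]$, so that $as(1+s)/2=I(c)$. By Stirling's formula, $w_m\asymp m^{-3/2}e^{-mI(c)}$. Thus (6) gives

$$G_g=\sum_i\frac{m_i}nT(m_ia)\le CK_1^\theta.$$

The weak channel from the proof of Theorem 1(2) therefore satisfies Lemma 1.

*Part (1).* Put $\rho_0=x_a-c-\eta$, which we may assume positive. The function $\log\tau-(c+\rho_0)(\tau-1)$ has maximum $I(c+\rho_0)>a$, attained at $\tau=1/(c+\rho_0)$. Choose a slightly smaller $\tau>1$ at which it still exceeds $a$, and set

$$\gamma=\log\tau-c(\tau-1)-a.$$

The numbers $w_me^{m(a+\gamma)}/\tau$ form the Borel distribution with parameter $c\tau<1$, whose mean is $1/(1-c\tau)$. Therefore

$$
\begin{aligned}
\rho_0\sum_mw_m\big(e^{m(a+\gamma)}-1\big)&=\rho_0(\tau-1)<\gamma,\\
\rho_0\sum_mmw_me^{m(a+\gamma)}&=\frac{\rho_0\tau}{1-c\tau}<1.
\end{aligned}\tag{8}
$$

Let $R$ be the $K\times K$ matrix indicating that two refined labels share a rough cluster. Take $\Gamma=\gamma R+\varepsilon I$. Together with $X_i$, the channel $\gamma R$ observes the rough label with strength $m_i(a+\gamma)$. The channel $\varepsilon I$ is weak. Write $T_i=T(m_i(a+\gamma))$.

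By symmetry,

$$\mathrm E\big[\pi_i^\Gamma\pi_i^{\Gamma\mathrm T}\big]=A_i(I-R/b)+B_iR+E_i\mathbf 1\mathbf 1^{\mathrm T}$$

for nonnegative scalars $A_i,B_i,E_i$. Here $A_i=\frac12\mathrm E\{\pi_i^\Gamma(k)-\pi_i^\Gamma(k')\}^2$ for distinct $k,k'$ in the same rough cluster.

In (3), the weak channel has $h_k-h_{k'}=\sqrt{m_i\varepsilon}(\zeta_k-\zeta_{k'})+O(m_i\varepsilon)$. Its noise is independent of the rough observations, so

$$A_i\le(1+o(1))\,m_i\varepsilon T_i/K^2.$$

Summing the matrix entries over one rough cluster, and then over all labels, gives

$$B_i=\frac{K_1}{K_1-1}\cdot\frac{(1+o(1))T_i-1}{K^2}.$$

Now use (7) and (8), with domination supplied by (6) for $s=1$. For some fixed $\eta'\in(0,1/2)$ and all large $n$,

$$\lambda\sum_im_iA_i\le(1-\eta')\varepsilon,\qquad\lambda\sum_im_iB_i\le(1-\eta')\gamma.$$

Finally, add $2\lambda\sum_im_iE_i\,\mathbf 1\mathbf 1^{\mathrm T}$ to $\Gamma$. No posterior changes, because $\langle\mathbf 1,x_i\rangle=\sqrt{m_i}$ is known. The resulting matrix satisfies Lemma 1.

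*Conclusion in both parts.* For a block of bounded size, $M_i=\mathrm E[\pi_i^\Gamma\pi_i^{\Gamma\mathrm T}]$ has trace $O(1/K)$ by (6), and $M_i\preceq I/K$. The conditional expectation of $\varphi_2$ therefore has second moment $\operatorname{tr}(M_iM_j)=O(K^{-2})$, whereas $\mathrm E\varphi_2^2=1/K$. The same calculation applies to $\varphi_1$ with $K_1$ in place of $K$. Lemma 1 shows that low degree fails. $\square$

### Proof of Theorem 2: recovery

Fix $g$ and put $\chi_i=\mathbb I\{g_i=g\}$. Then $r_{0,i}=\sqrt{am_i}\,\chi_i+N(0,1)$, with independent noise across blocks.

It suffices to recover the refined partition. The average of $r_{0,i}$ over the singletons of a refined cluster then determines whether it lies in $g$.

*Part (2).* Put

$$s=1-\theta,\qquad m=\Big\lceil\frac{\log K_1}{a(s+1/2)}\Big\rceil,\qquad x=ma.$$

Let $S_g$ contain the blocks of size $m$ with $r_{0,i}\ge(1+s)\sqrt x$. Such a block from rough cluster $g$ is selected with probability of order $x^{-1/2}e^{-s^2x/2}$. For other blocks of this size, the probability is smaller by a factor of order $e^{x(s+1/2)}\asymp K_1$. Also,

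$$\beta:=w_mx^{-1/2}e^{-s^2x/2}\asymp K_1^{-s}\log^{-2}n.$$

Since $n\beta/K\gtrsim\sqrt n/\log^2n$, Bernstein's inequality allows us to take $n_g\asymp n\beta/K$, with $N_g\asymp n\beta/K_1$. Hence

$$\lambda n_g^2/N_g\asymp\rho K_1^\theta/\log^2n\ge\log^2n,$$

and Lemma 2 applies.

*Part (1).* By splitting the data, we run (1) on a copy with fixed $\rho>x_a-c$. We reserve an independent copy with fixed strength $\rho'>0$ for the projection step.

*Step 1: the recursion escapes.* Define

$$\Phi(\gamma)=\rho\sum_mw_m\big(e^{m(a+\gamma)}-1\big)\in(0,\infty].$$

We claim that $\Phi(\gamma)>\gamma$ for all $\gamma\ge0$. Otherwise $\tau=\sum_mw_me^{m(a+\gamma)}>1$ is finite. The generating-function equation of the Borel distribution then gives

$$\log\tau=a+\gamma+c(\tau-1)\ge a+(c+\rho)(\tau-1).$$

This forces $c+\rho<1$ and $I(c+\rho)\ge a$, contradicting $c+\rho>x_a$.

Fix a large constant $\bar\gamma$. By monotone convergence and compactness, there are $m_0$ and $\delta_0>0$ such that the series truncated at $m_0$ satisfies $\Phi_{m_0}(\gamma)\ge\gamma+2\delta_0$ on $[0,\bar\gamma]$. We run (1) only on blocks of size at most $m_0$.

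*Step 2: choice of the functions.* For functions of $(m,r_0,r_1,\ldots)$, use the inner product

$$\langle f,f'\rangle=\sum_{m\le m_0}\frac{w_m}m\,\mathrm E_0[f(m,\cdot)f'(m,\cdot)],$$

where the $r_j$ are independent standard Gaussians under $\mathrm E_0$. Put $\mu_0=\sqrt a$ and $\gamma_\ell=\sum_{j=1}^\ell\mu_j^2$. Given $\mu_0,\ldots,\mu_{\ell-1}$, set

$$\psi_\ell=\sqrt m\,\Big[\exp\Big\{\sum_{j<\ell}\big(\sqrt m\,\mu_jr_j-m\mu_j^2/2\big)\Big\}-1\Big].$$

Then $\rho\|\psi_\ell\|^2=\Phi_{m_0}(\gamma_{\ell-1})$.

Approximate $\psi_\ell$ by a bounded Lipschitz function that is centered for each $m$ and lies outside the span of $f_1,\ldots,f_{\ell-1}$. Orthonormalize it against these functions to obtain $f_\ell$, and put $\mu_\ell=\sqrt\rho\,\langle f_\ell,\psi_\ell\rangle$.

Likelihood ratios form a martingale, so $\langle f_j,\psi_\ell\rangle=\langle f_j,\psi_j\rangle$ for $j\le\ell$. Hence $\gamma_\ell/\rho$ is the squared norm of the projection of $\psi_\ell$ on the span of $f_1,\ldots,f_\ell$. A close enough approximation gives

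$$\gamma_\ell\ge\Phi_{m_0}(\gamma_{\ell-1})-\delta_0.$$

After a number $L$ of steps that does not depend on $n$, we have $\gamma_L\ge\bar\gamma$.

*Step 3: the iterates follow the recursion.* We use Gaussian conditioning as in [17]. Given the labels, centers, $X$ and earlier steps, $P_{V_{\ell-1}}^\perp WP_{U_{\ell-1}}^\perp$ is still standard Gaussian on these subspaces. Step $\ell$ exposes one row direction and then one column direction. Therefore

$$u_\ell\propto P_{U_{\ell-1}}^\perp(\alpha^{\mathrm T}d_\ell+\xi_\ell),\qquad r_\ell=P_{V_\ell}^\perp H\alpha u_\ell+\zeta_\ell^*,$$

where $d_\ell=H^{\mathrm T}v_\ell$, and each of $\xi_\ell,\zeta_\ell^*$ is standard Gaussian and independent of everything before it.

We prove by induction that, with probability $1-O(n^{-2})$,

$$r_{\ell,i}=\sqrt{m_i}\,\mu_\ell\chi_i+\zeta_{\ell,i}^*+o(1)\quad\text{uniformly in }i.\tag{9}$$

This holds for $\ell=0$. The main terms in (9) are independent across blocks, and only a vanishing fraction of blocks lies in $g$. The empirical Gram matrix of $f_1,\ldots,f_\ell$, divided by $n$, therefore tends to the identity. It follows that $\sqrt n\,v_{\ell,i}=f_\ell(m_i,r_{0,i},\ldots)+o(1)$ uniformly.

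Bernstein's inequality within each refined cluster now gives, uniformly in $k$,

$$d_{\ell,k}=\frac{\sqrt n}K\Big(\frac{\mu_\ell}{\sqrt\rho}\,\mathbb I\{k\text{ lies in }g\}+o(1)\Big).$$

Thus $\|d_\ell\|^2=O(n/K)$ and $\|\alpha^{\mathrm T}d_\ell\|^2=O(\sqrt{np})=o(p)$. The vector defining $u_\ell$ has norm $(1+o(1))\sqrt p$, so

$$\alpha u_\ell=\frac{1+o(1)}{\sqrt p}\Big\{\Delta^2\Sigma d_\ell-\sum_{j<\ell}\alpha u_j\langle\alpha u_j,d_\ell\rangle+\alpha P_{U_{\ell-1}}^\perp\xi_\ell\Big\}.$$

Replacing $\Sigma$ by $I$ changes each coordinate by $O(K/\sqrt p)$, by (2). The other two terms contribute $O(\sqrt{n/p})$ and $O(\Delta\sqrt{\log n/p})$ to each coordinate, the former by the same calculation at earlier steps. All three errors vanish. Since $\Delta^2/\sqrt p=K\sqrt{\rho/n}$, we obtain

$$(\alpha u_\ell)_k=\mu_\ell\,\mathbb I\{k\text{ lies in }g\}+o(1)\quad\text{uniformly in }k.$$

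Finally, $P_{V_\ell}H\alpha u_\ell=\sum_{j\le\ell}v_j\langle d_j,\alpha u_\ell\rangle$. Each inner product is $o(\sqrt n)$, because $b/K\to0$. Each $v_j$ has entries $O(n^{-1/2})$. This term is uniformly $o(1)$, which proves (9).

*Step 4: screening.* Let $S_g$ contain the singletons with $\sum_{\ell=1}^L\mu_\ell r_{\ell,i}\ge\gamma_L/2$. For large $\bar\gamma$, (9) and Bernstein's inequality give

$$n_g=\frac{w_1n}{2K},\qquad N_g\le2ne^{-\bar\gamma/8},$$

simultaneously for all $g$. On the reserved copy, $\lambda n_g^2=\rho'w_1^2n/4$, while $n_g\log n=o(n)$. Lemma 2 applies once $\bar\gamma$ is large enough.

*Unknown directions.* Hsu and Kakade [22] give a polynomial-time algorithm for spherical Gaussian mixtures with linearly independent centers. For our equally weighted orthogonal centers, it estimates the centers within $u$, up to permutation, with probability $1-1/n$. The number of samples needed is polynomial in $q$, $1/u$ and $\log n$.

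If $q\le n^{c_0}$ with $c_0$ small enough, $\lfloor\sqrt n\rfloor$ held-out singletons thus give unit vectors within $\log^{-2}n$ of the $o_g$. Exclude these singletons from screening. For every other block, the mean of $r_{0,i}$ changes by $O(\log^{-3/2}n)$. This is absorbed in (9), and it changes the tail probabilities in Part (2) by a factor $1+o(1)$. Both proofs therefore remain valid. $\square$
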